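# PACT: Optimal Algorithms for Carbon-Aware Cluster Scaling with Uncertain Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-carbon capacity in a data center is scarce, and the jobs that compete for it rarely have known lengths. This paper determines what that uncertainty costs. We study the cluster version of online carbon-aware resource scaling with unknown job lengths. Jobs share a time-varying convex set of processing rates, marginal emissions are at least $L$, switching costs $\beta$ per unit, and unfinished work is completed at $U$ per unit.

We present PACT, a deterministic threshold algorithm, and prove that no randomized algorithm improves on it. If each length is known within a factor $\kappa$, the optimal competitive ratio is exactly
$$\frac{L+2\beta}{L}+\frac{U-L-2\beta}{L\,\bigl(1+\kappa(e^{1/\kappa}-1)\bigr)}.$$
For maximizing the work done on clean capacity, the optimal ratio falls from $1-1/e$ to $1/2$ as $\kappa$ grows. Greedy is therefore optimal for online allocation with unknown budgets under general packing constraints, although randomization beats it for matching and AdWords. More generally, one integral inequality decides which length-dependent guarantees are attainable. It yields the exact trade-off between job-wise consistency and robustness when lengths are predicted.

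## 1 Introduction

The electricity used by data centers has made their carbon footprint a scheduling concern. Batch jobs can absorb more resources when clean energy is available and release them when it is not [8]. To use this flexibility well, a scheduler would like to know how much work each job has left. Usually it finds out only when the job ends.

Bostandoost et al. [5] formalized this difficulty as online carbon-aware resource scaling with unknown job lengths (OCSU). Their algorithm LACS averages three threshold algorithms, tuned to the shortest, the longest and the predicted length. It has bounded consistency and robustness, but the best possible guarantees were not determined. LACS also schedules each job in isolation. In a cluster, clean capacity given to one job is denied to another, and the right choice depends on both lengths.

The same difficulty appears in online advertising, where a job is an advertiser and its length is a budget. With known budgets, the optimal ratio for divisible allocation is $1-1/e$, even if one decision serves many advertisers at once [7, 18, 22]. With unknown budgets, no deterministic algorithm beats the ratio $1/2$ of greedy [25]. Randomization, however, recovers $1-1/e$ for matching [1, 25, 26] and at least $0.522$ for AdWords [25]. One might thus hope that random priorities can stand in for knowledge of job lengths. We show that in a general cluster they cannot, and we determine the exact value of partial knowledge.

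**Contributions.**

1. *The optimal competitive ratio.* We find it for all $L,U,\beta,c_{\min},c_{\max}$ with $2\beta<U-L$ (Theorem 4.4). The main step is a lower bound against randomized algorithms with unlimited computation (Theorem 4.2).

2. *All attainable guarantees.* Suppose the guarantee for a job may be any function of its true length. We characterize the attainable functions and show that PACT attains each of them (Corollary 4.3). This gives the optimal job-wise use of length predictions (Theorem 4.5). For deterministic algorithms and $\beta=0$, the characterization already holds for one pool of identical servers (Theorem 4.6).

## 2 Problem Statement

We call the problem cluster OCSU. There are $n$ jobs with lengths $c_1,\dots,c_n$ and $T$ time slots. At the start of slot $t$, the scheduler learns a set $P_t\subseteq\mathbb R^n_{\ge0}$ of feasible rate vectors and a cost function $g_t$. Let $x_t$ be the vector of work done in slot $t$, with $x_0=x_{T+1}=0$. The offline problem is
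$$
\min\ \underbrace{\sum_{t=1}^T g_t(x_t)}_{\text{execution}}+\underbrace{\beta\sum_{t=1}^{T+1}\|x_t-x_{t-1}\|_1}_{\text{switching}}+\underbrace{U\sum_{i=1}^n(c_i-w_i)}_{\text{compulsory execution}}
\quad\text{s.t. } x_t\in P_t,\ \ w_i=\sum_t x_{i,t}\le c_i. \tag{1}
$$

Online, each slot is a time interval of unit length. At every instant the scheduler chooses a rate vector $v\in P_t$, and $x_t$ is the integral of $v$ over the slot. The scheduler is told immediately when a job completes, and that job's rate is zero from then on.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $c_i,\ \hat c_i,\ \mathcal C_i$ | True length, predicted length and possible lengths of job $i$ |
| $w_i$ | Progress of job $i$ |
| $P_t,\ g_t$ | Feasible rates and execution emissions in slot $t$ |
| $\kappa$ | $c_{\max}/c_{\min}$ |
| $\Delta$ | $U-L-2\beta$ |

**Details of the feasible sets.** The sets $P_t$ follow the polytope model of non-clairvoyant scheduling [9]. A pool of $r_t$ servers with concave scaling profiles $h_{i,t}$ gives $P_t=\{x:\sum_i h_{i,t}^{-1}(x_i)\le r_t\}$. Several resource types give several such constraints. If the cluster time-shares among configurations of co-located jobs, $P_t$ is the downward closure of the convex hull of their throughput vectors. Release times and deadlines are expressed by forcing a job's rate to zero outside its window.

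**Assumptions.**

- *Assumption 1.* Each $c_i$ lies in a known set $\mathcal C_i\subseteq(0,\infty)$, such as $[c_{\min},c_{\max}]$.
- *Assumption 2.* Each $P_t$ is nonempty, compact, convex and downward closed.
- *Assumption 3.* Each $g_t$ is continuous and convex with $g_t(0)=0$. Marginal emissions are at least $L>0$: the function $\bar g_t(x)=g_t(x)-L\|x\|_1$ is nondecreasing in every coordinate.
- *Assumption 4.* The values $L$, $U$ and $\beta\ge0$ are known, and $\Delta>0$, as in [5, 12].
- *Assumption 5.* Compulsory execution costs $U$ per unit with no switching charge. This is how the analysis in [5] charges it. We make it part of the model and offer it to the offline optimum as well.

**Competitive analysis.** Let OPT be the optimal value of (1) and ALG the cost of an online algorithm. Instances are fixed before the algorithm's random choices.

**Definition 2.1 (Competitive ratio).** An algorithm is $\alpha$-competitive if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{OPT}$ on every instance.

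When $\beta=0$ and $g_t(x)=L\|x\|_1$, minimizing (1) amounts to maximizing $\sum_i w_i$. We call this the *throughput problem*. Its competitive ratio is the worst-case ratio of expected online work to optimal offline work. Fractional AdWords is the case in which every $P_t$ is a simplex.

**Learning-augmented competitive algorithms.** Consistency and robustness [16, 23] are the competitive ratios under exact and arbitrary predictions. In a cluster, some predictions will be right and others wrong. We therefore state guarantees job by job, in the spirit of the performance profiles of [2].

**Definition 2.2 (Profile).** A profile is a function $\rho:\mathcal C\to(0,1]$. An algorithm *attains* $\rho$ if, on every instance with lengths in $\mathcal C$,
$$\mathbb E[\mathrm{ALG}]\le \mathrm{OPT}+\sum_i\bigl(2\beta+\Delta\rho(c_i)\bigr)c_i .$$

Informally, $\rho(c)$ is the fraction of a job of length $c$ that may be lost to compulsory execution. Since $\mathrm{OPT}\ge L\sum_i c_i$, a profile bounded by a constant $r$ gives the competitive ratio
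$$\alpha(r)=\frac{L+2\beta+\Delta r}{L}.$$

**Definition 2.3 (Job-wise consistency and robustness).** Let $\hat c$ be a prediction and $0<a\le b\le1$. The pair $(a,b)$ is attainable if the profile equal to $a$ at $\hat c$ and $b$ elsewhere is attainable.

An algorithm that attains $(a,b)$ is $\alpha(a)$-consistent and $\alpha(b)$-robust in the usual sense.

## 3 Algorithm Descriptions

This section presents PACT (**P**rofile-**A**ware **C**luster **T**hresholds). We first recall the two methods on which it builds.

### 3.1 Algorithmic Background

Pseudo-cost algorithms [12, 24] credit each unit of work with a threshold value that decreases with progress, and minimize emissions minus credit. The balancing algorithms for online matching [6, 10, 18] similarly discount an advertiser according to the fraction of its budget already spent. Both need the length in order to scale the threshold. LACS runs one such algorithm for each of three candidate lengths and averages the decisions. PACT instead builds a single threshold from the desired profile.

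### 3.2 PACT: A Threshold for Every Profile

For a profile $\rho$ on $\mathcal C$ and $u\ge0$, define
$$G(u)=\min\Bigl\{1,\ \inf_{\ell\in\mathcal C}\bigl(\rho(\ell)+u/\ell\bigr)\Bigr\}.$$

**Definition 3.1 (Admissibility).** The profile $\rho$ is *admissible* if
$$\int_0^{(1-\rho(c))c}\frac{du}{G(u)}\le c\qquad\text{for every }c\in\mathcal C. \tag{2}$$

The function $G$ is concave, nondecreasing and upper semicontinuous, so it is continuous on $[0,\infty)$. Since $G(u)\le\rho(c)+u/c$, condition (2) implies $\rho\ge1/e$.

Whenever $\inf\rho>0$, let $\Theta$ be the inverse of $u\mapsto\int_0^u ds/G(s)$. Then
$$\Theta(0)=0,\qquad \Theta'(w)=G(\Theta(w)). \tag{3}$$
Thus $\Theta'$ is continuous, nondecreasing and at most $1$. Condition (2) says that $\Theta(c)\ge(1-\rho(c))c$.

**Definition 3.2 (Threshold).** The threshold of an admissible profile is $\phi(w)=L+\Delta\,(1-\Theta'(w))$.

For a constant profile $r$ on $[c_{\min},c_{\max}]$, this is $\phi(w)=U-2\beta-\Delta\min\{1,\,r e^{w/c_{\max}}\}$.

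> **Algorithm 1 (PACT).**
> **Input:** an admissible profile $\rho_i$ on $\mathcal C_i$ for each job $i$, with threshold $\phi_i$.
> At each instant of slot $t$, with current progress $w$, run at a rate
> $$v\in\arg\min\Bigl\{g_t(v)-\sum_i\phi_i(w_i)v_i\ :\ v\in P_t,\ v_i=0\text{ for completed jobs}\Bigr\}. \tag{4}$$

Such a trajectory exists. A differential inclusion $\dot w\in F(w)$ has an absolutely continuous solution on any bounded interval if $F$ is bounded and upper semicontinuous with nonempty compact convex values [3, Chapter 2]. The minimizers in (4) form such a map. PACT follows one solution until a job completes or the slot ends, and then restarts.

## 4 Theoretical Results

We state and discuss the results here. All proofs are in Appendix A.

**Analysis of PACT.**

**Theorem 4.1.** *Let $y$ be any feasible schedule, and let $o_i=\sum_t y_{i,t}$. Then*
$$\mathrm{PACT}\le\mathrm{cost}(y)+\sum_i\bigl(2\beta+\Delta\rho_i(c_i)\bigr)o_i .$$

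Jobs with different length bounds, predictions and profiles can therefore share a cluster without weakening one another's terms in the bound. The proof is a short primal-dual argument in the style of [6].

**Lower bound for randomized algorithms.**

**Theorem 4.2.** *Let $\rho$ be an inadmissible profile on $\mathcal C$. There is $\zeta>0$ with the following property. For every $\eta>0$, there are $n$ and a finitely supported distribution over $n$-job instances, with lengths in $\mathcal C$ and $g_t(x)=L\|x\|_1$, such that*
$$\mathbb E[\mathrm{OPT}]\le L\,\mathbb E\sum_i c_i+\eta n,$$
*while every online algorithm, deterministic or randomized, has*
$$\mathbb E[\mathrm{ALG}]\ge\mathbb E\sum_i\bigl(L+2\beta+\Delta\rho(c_i)\bigr)c_i+\zeta n .$$

The obstacle in proving this is that a randomized algorithm can experiment. It can concentrate on random jobs, see which of them fail to complete, and keep serving those. In matching, this fully compensates for unknown lengths.

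Our instances make such experiments uninformative. Time is divided into epochs. In each epoch, one planted set of jobs can be served throughout, and it is hidden among many overlapping decoy sets that are withdrawn at random. Because no decoy lasts long, the algorithm can push only a few jobs far ahead of the rest. The lengths of those few jobs do not identify the planted set. The number of decoys grows rapidly from one epoch to the next, so earlier experiments do not help either.

Taking $\eta<\zeta$ and combining the two theorems gives the characterization.

**Corollary 4.3.** *The following are equivalent: a randomized online algorithm attains $\rho$; a deterministic online algorithm attains $\rho$; $\rho$ is admissible.*

**The optimal competitive ratio.** Define
$$r_\kappa=\frac{1}{1+\kappa(e^{1/\kappa}-1)},\qquad r_\infty=\frac12 .$$

**Theorem 4.4.** *For lengths in $[c_{\min},c_{\max}]$, the optimal competitive ratio is $\alpha(r_\kappa)$ for cluster OCSU and $1-r_\kappa$ for the throughput problem. PACT achieves both ratios, and no randomized algorithm improves on either. With no upper bound on lengths, the same holds with $\kappa=\infty$.*

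**Table 2: Optimal throughput ratio.**

| $\kappa$ | 1 | 1.5 | 2 | 3 | 6 | $\infty$ |
|---|---|---|---|---|---|---|
| $1-r_\kappa$ | 0.632 | 0.587 | 0.565 | 0.543 | 0.521 | 0.5 |

A factor of two in uncertainty already removes more than half of the advantage over greedy. At $\kappa=6$, the ratio is below the $0.522$ that is possible for AdWords with no information about budgets [25]. For finite $\kappa$, the lower bound needs only the two lengths $c_{\min}$ and $c_{\max}$, and the algorithm may know their probabilities.

**Consistency and robustness.**

**Theorem 4.5.** *Let $0<a\le b\le1$.*

*(i) Let $\mathcal C=[c_{\min},c_{\max}]$ with $c_{\min}<c_{\max}$, let $\hat c\in\mathcal C$, and put*
$$I(u)=\int_0^u\frac{ds}{\min\{a+s/\hat c,\ b+s/c_{\max}\}} .$$
*Then $(a,b)$ is attainable if and only if $I((1-a)\hat c)\le\hat c$ and $I((1-b)c_{\min})\le c_{\min}$.*

*(ii) If $\mathcal C=(0,\infty)$, then $(a,b)$ is attainable if and only if $a\ge b\,e^{1/b-2}$.*

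The frontier in (ii) runs from $(1/2,1/2)$ to $(1/e,1)$. It is strictly convex, so it improves on the linear interpolation of these two guarantees. For $b=0.6$, PACT attains $a\approx0.430$, whereas interpolation gives $0.474$. The optimality claim concerns the job-wise notion of Definition 2.3. We make no such claim for the weaker notion in which one wrong prediction voids consistency for all jobs.

**A single pool of servers.** The instances of Theorem 4.2 use configurations that run many jobs together. Against deterministic algorithms these are unnecessary. Call an instance *single-pool* if every $P_t$ lets some subset of the jobs divide a fixed amount of work arbitrarily.

**Theorem 4.6.** *Let $\beta=0$. No deterministic algorithm attains an inadmissible profile, even on single-pool instances with $g_t(x)=L\|x\|_1$ and $\mathrm{OPT}=L\sum_i c_i$.*

Hence $1-r_\kappa$ and the frontier of Theorem 4.5 are also the exact deterministic answers for fractional $b$-matching and AdWords with uncertain budgets.

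## 5 Related Work

**Table 3: Comparison with earlier guarantees.**

| Setting | Shared capacity | Lengths | Switching | Guarantee |
|---|---|---|---|---|
| Online conversion [12] | No | Known | Yes | Optimal deterministic ratio |
| OCSU [5] | No | Bounded, predicted | Yes | Bounded consistency and robustness |
| General allocation [7, 22] | General | Known | No | $1-1/e$ |
| Matching [1, 25, 26] | One pool | Unknown | No | $1-1/e$, randomized |
| AdWords [25] | Simplex | Unknown | No | $1/2$ deterministic, at least $0.522$ randomized |
| **This work** | General | Any set, predicted | Yes | Exact, deterministic and randomized |

Online conversion with switching costs [12] has been extended to multidimensional decisions [13] and to streams of demands [14]. In those models the size of a demand is known when it arrives.

Mehta [17] asked whether greedy can be beaten for AdWords without knowing budgets, and Udwani [25] showed that it can. Theorem 4.4 shows that the answer reverses for general packing constraints. Liang et al. [15] proved that no perturbed-ranking algorithm reaches $1-1/e$ for AdWords with unknown budgets, and conjectured the same for all algorithms. Our randomized lower bound does not apply to that special case.

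Two other impossibility results have different causes. Panigrahi and Zhang [21] show that $1-1/e$ is unattainable for budgeted allocation with indivisible items and large bids. Kapralov, Post and Vondrák [11] show, under a complexity assumption, that greedy is optimal among polynomial-time algorithms for online submodular welfare. Our bound is unconditional and holds for divisible resources.

Our construction combines the triangular instances of [4, 10] with a random set hidden from a limited number of queries, a device familiar from oracle lower bounds [19]. Interruptions that force switching costs appear in [12]. Theorem 4.6 extends the adversaries of [10, 25], and deferring the choice of lengths is standard in non-clairvoyant scheduling [20]. The new element is the growing family of short-lived decoys, which limits how many lengths the scheduler can discover.

## 6 Conclusion

We determined the optimal competitive ratio of carbon-aware cluster scaling with unknown job lengths, together with every attainable job-wise guarantee. A deterministic threshold rule is optimal throughout. The randomized lower bound needs many jobs and many configurations. It does not determine the optimal ratio for a single job, or the optimal randomized ratio for a fixed small number of resource types. We have not evaluated PACT on workload traces.

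# Appendix

## A Deferred Proofs from Section 4

### A.1 Competitive Proof for PACT

*Proof of Theorem 4.1.* Let $x$ be the schedule of PACT and $w_i$ its final progress. Its switching cost is at most $2\beta\sum_i w_i$, and that of $y$ is nonnegative. Since $U=L+2\beta+\Delta$,
$$\mathrm{PACT}-\mathrm{cost}(y)\le2\beta\sum_i o_i+\sum_t\bigl(\bar g_t(x_t)-\bar g_t(y_t)\bigr)+\Delta\sum_i(o_i-w_i). \tag{5}$$

Let $A$ be the set of jobs with $w_i<c_i$. The restriction of $y_t$ to $A$ is feasible in (4) throughout slot $t$. Both $\bar g_t$ and $\Theta_i'$ are nondecreasing. Hence, at almost every instant $\tau$ of the slot,
$$\bar g_t(v(\tau))-\Delta\sum_i\bigl(1-\Theta_i'(w_i(\tau))\bigr)v_i(\tau)\ \le\ \bar g_t(y_t)-\Delta\sum_{i\in A}\bigl(1-\Theta_i'(w_i)\bigr)y_{i,t}.$$
Integrate over all slots, using Jensen's inequality for the first term:
$$\sum_t\bar g_t(x_t)-\Delta\sum_i\bigl(w_i-\Theta_i(w_i)\bigr)\le\sum_t\bar g_t(y_t)-\Delta\sum_{i\in A}\bigl(1-\Theta_i'(w_i)\bigr)o_i .$$
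The last two terms of (5) therefore sum to at most
$$\Delta\sum_{i\notin A}\bigl(o_i-\Theta_i(c_i)\bigr)+\Delta\sum_{i\in A}\bigl(\Theta_i'(w_i)o_i-\Theta_i(w_i)\bigr).$$

**Case (i): $i\notin A$.** Admissibility gives $\Theta_i(c_i)\ge(1-\rho_i(c_i))c_i\ge(1-\rho_i(c_i))o_i$.

**Case (ii): $i\in A$.** Equation (3) gives $\Theta_i'(w_i)\le\rho_i(c_i)+\Theta_i(w_i)/c_i$, and $o_i\le c_i$.

In both cases the summand is at most $\rho_i(c_i)o_i$. ∎

### A.2 Lower Bound for Randomized Algorithms

**Roadmap of the proof.** Step 1 extracts a sequence of lengths from an inadmissible profile. Step 2 builds the random instance. Step 3 shows that decoys spread work evenly, and Step 4 shows that the algorithm does not find the planted sets. Step 5 compares the costs. By averaging over random choices, it suffices to consider deterministic algorithms.

#### Step 1: Lengths and parameters

**Lemma A.1.** *(i) An inadmissible profile has an inadmissible restriction to a finite set on which $\rho<1$.*

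*(ii) Let $\rho$ be inadmissible on a finite set $\mathcal C$, and let $c^\circ$ be the smallest length with $\Theta(c^\circ)<(1-\rho(c^\circ))c^\circ$. For every $w\in[0,c^\circ]$ there is $\ell(w)\in\mathcal C$ with*
$$\ell(w)\ge w\qquad\text{and}\qquad\Theta'(w)=\rho(\ell(w))+\Theta(w)/\ell(w). \tag{6}$$

*Proof.* (i) Let $c$ violate (2). The points $(\rho(\ell),1/\ell)$ have a countable dense subset. So $G$ is the decreasing pointwise limit of the corresponding functions for an increasing sequence of finite subsets containing $c$. By monotone convergence, (2) fails for one of these subsets. Lengths with $\rho=1$ neither affect $G$ nor violate (2), and can be deleted.

(ii) Let $\ell$ minimize $\rho(\ell)+\Theta(w)/\ell$. The minimum is at most $\rho(c^\circ)+\Theta(c^\circ)/c^\circ<1$, so it equals $\Theta'(w)$. If $\ell<w$, then $\Theta(\ell)\le\Theta(w)<(1-\rho(\ell))\ell$. This contradicts the choice of $c^\circ$. ∎

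From now on $\mathcal C$ is finite, with smallest element $\underline\ell$ and largest element $\bar\ell$. Set
$$\nu=\bigl((1-\rho(c^\circ))c^\circ-\Theta(c^\circ)\bigr)e^{-2c^\circ/\underline\ell},\qquad \zeta=\frac{\Delta\nu}{8},\qquad \mu=\frac{\nu}{4},\qquad \varepsilon=\frac{\mu}{8\bar\ell}.$$
Given $\eta$, choose an integer $q\ge2$ with $2\beta\bar\ell/q\le\min\{\zeta,\eta/2\}$, and put $D=q^q$.

For an integer $K$ and $1\le k\le K$, define
$$\delta=\frac{c^\circ-\mu}{K},\qquad \lambda_k=\mu+k\delta,\qquad \ell_k=\ell(\lambda_k),\qquad p_k=\frac{\delta}{\ell_k}.$$
Since $p_k\le\delta/\underline\ell$, we can fix $K$ so large that, for all $k\le K$,
$$\delta\le\nu/4,\qquad p_k\le1/6,\qquad 13D^2p_k\ln(1/p_k)\le\varepsilon^2. \tag{7}$$
Also set $\ell_{K+1}=c^\circ$ and $p_{K+1}=1$.

These quantities remain fixed while $n\to\infty$. "With high probability" means with probability $1-o(1)$, uniformly over algorithms. Let
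$$S=\lceil\ln^2n\rceil,\qquad h_k=S^{k+1},\qquad B_k=\lceil p_k^{-2h_k}\rceil,\qquad M_k=B_kS^S .$$

#### Step 2: The instance

There are $K+1$ epochs of $S$ rounds each. A round has $q$ working slots followed by one idle slot with $P_t=\{0\}$. For each epoch $k$, make the following three groups of choices, independently across groups and epochs.

- **Candidates.** Draw sets $Z_1,\dots,Z_{M_k}\subseteq[n]$. Each contains each job independently with probability $p_k$.
- **Withdrawals.** Let $J_1=[M_k]$. For $s=1,\dots,S$, let $J_{s+1}$ be a uniform subset of $J_s$ of size $|J_s|/S$. Draw $\pi_k$ uniformly from $J_{S+1}$, which has size $B_k$. The *planted set* is $Y_k=Z_{\pi_k}$. All other indices are *decoys*.
- **Labels.** In each round, give every job an independent uniform label in $[q]^q$, and draw an independent uniform *key* $\sigma\in[q]^q$. Let $V_z$ be the set of jobs with label $z$ in that round.

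The labels serve only to force switching costs.

Let $N_k=[n]\setminus(Y_1\cup\dots\cup Y_{k-1})$ be the jobs present in epoch $k$. Jobs in $N_k\cap Y_k$ have length $\ell_k$. Since $Y_{K+1}=[n]$, every job receives a length. By (6), for $k\le K$, every job in $N_k$ has length at least $\lambda_k$.

Consider working slot $r$ of round $s$ in epoch $k$. A *configuration* is a pair $(j,z)$ with $j\in J_s$ and with $z$ agreeing with the key in its first $r$ symbols. It gives rate $\ell_kD/(qS)$ to each job of $N_k\cap Z_j\cap V_z$ and zero to the others. The set $P_t$ is the downward closure of the convex hull of these rate vectors.

Every rate vector in $P_t$ is dominated by a convex combination of configurations. We always use the combination whose weight vector has the least Euclidean norm. This choice depends only on the rate vector and the current list of configurations.

The *share* of a collection of configurations is its weight integrated over the working slots of the epoch, divided by $qS$. Shares sum to $1$ over an epoch and to $1/S$ over a round. The share of an index $j$ is that of all configurations $(j,z)$.

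The *decoy load* of job $i$ in epoch $k$ is $\ell_kD$ times the share of configurations $(j,z)$ with $j\ne\pi_k$ and $i\in Z_j\cap V_z$. The job's progress in the epoch is at most its decoy load if $i\notin Y_k$. If $i\in Y_k$, it is at most its decoy load plus $\ell_kD$ times the share of $\pi_k$.

#### Step 3: Decoys spread work evenly

**Lemma A.2.** *Fix $k\le K$ and a constant $\gamma>0$. With high probability, fewer than*
$$d=\bigl\lceil D^2\gamma^{-2}\ln(SDM_k)\bigr\rceil$$
*jobs have decoy load greater than $\delta+3\gamma\ell_k$ in epoch $k$.*

*Proof.* Call a use of a decoy $j$ in round $s$ *early* if $j\in J_{s+1}$. Condition on all random choices, including $\pi_k$, except the sets $J_{s+1},\dots,J_{S+1}$ of this epoch. This determines the run through round $s$. By symmetry, each decoy in $J_s$ lies in $J_{s+1}$ with probability
$$\frac{|J_s|/S-1}{|J_s|-1}\le\frac1S .$$
The expected total share of early uses is thus at most $1/S$. By Markov's inequality, it is at most $\gamma/D$ with high probability.

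Next condition only on the sets $J_s$. For a set $F$ of $d$ jobs, call round $s$ *heavy for $F$* if some $j\in J_s\setminus J_{s+1}$ and some label $z$ satisfy
$$|F\cap Z_j\cap V_z|>(p_k+\gamma)d/D .$$
Put $\xi=\exp(-d\gamma^2/D^2)$, so that $\xi\le1/(SDM_k)$. Each job lies in $Z_j\cap V_z$ independently with probability $p_k/D$. By Hoeffding's inequality and a union bound, a given round is heavy for $F$ with probability at most $DM_k\xi^2\le\xi/S$.

For fixed $F$, these events are independent across rounds, because they involve different candidates and fresh labels. Let $R=\lceil2D^2\gamma^{-2}\ln n\rceil$. The probability that some $F$ has at least $R$ heavy rounds is at most
$$n^dS^R(\xi/S)^R=n^d\xi^R\le n^{-d}.$$

Suppose that early uses have share at most $\gamma/D$ and that no $F$ has $R$ heavy rounds. Split the uses of decoys into early uses, other uses in heavy rounds, and the rest. For every $F$, the average decoy load over $F$ is at most
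$$\ell_kD\Bigl(\frac\gamma D+\frac RS+\frac{p_k+\gamma}{D}\Bigr)\le\delta+3\gamma\ell_k$$
for large $n$, since $R=o(S)$. So there cannot be $d$ jobs that all exceed this value. ∎

#### Step 4: The planted set stays hidden

**Lemma A.3.** *Fix $k\le K$. With high probability, at most $f_k=\lfloor h_k/(6p_k)\rfloor$ jobs of $N_k$ have progress at least $\lambda_k$ at the end of epoch $k$.*

*Proof.* Write $h,p,B,f$ for $h_k,p_k,B_k,f_k$. By (7), $f\ge h$.

*Few jobs can get ahead through decoys.* Call a job *exceptional* if its decoy load exceeds $\delta+3\varepsilon\ell_k$ in epoch $k$, or exceeds $\delta+3\varepsilon\ell_{k'}/K$ in some epoch $k'<k$. Apply Lemma A.2 with $\gamma=\varepsilon$ to epoch $k$ and with $\gamma=\varepsilon/K$ to the earlier epochs.

Since $S\ln S=o(h)$, we have $\ln(SDM_k)=(2+o(1))h\ln(1/p)$. The earlier epochs contribute $O(h/S)=o(h)$ exceptional jobs. By (7), with high probability the number of exceptional jobs is at most
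$$(2+o(1))\,D^2\varepsilon^{-2}h\ln(1/p)\le(2+o(1))\frac{h}{13p}\le f. \tag{8}$$

A job of $N_k$ belongs to no earlier planted set. Consider any time up to the end of epoch $k$ at which the share accumulated by $\pi_k$ is below $\varepsilon/D$. At that time, every non-exceptional job of $N_k$ has progress at most
$$k\delta+3\varepsilon\bar\ell+3\varepsilon\bar\ell+\varepsilon\bar\ell<k\delta+\mu=\lambda_k. \tag{9}$$

*The final candidates look random.* For a fixed set $H$ of $h$ jobs, the number of $j\in J_{S+1}$ with $H\subseteq Z_j$ is binomial with mean $p^hB\ge2^h$. By the Chernoff bound and a union bound, with probability at least $1-n^he^{-2^h/3}=1-o(1)$,
$$\bigl|\{j\in J_{S+1}:H\subseteq Z_j\}\bigr|\le2p^hB\quad\text{for every set $H$ of $h$ jobs.} \tag{10}$$

*Few lengths do not reveal the planted index.* Condition on all random choices except $\pi_k$, and assume (10). Then $\pi_k$ is uniform on $J_{S+1}$. The configurations offered through epoch $k$ are fixed, as are $N_k$ and the lengths of all jobs outside $N_k$. The length of a job $i\in N_k$ is at least $\lambda_k$ and is determined by whether $i\in Y_k$.

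We can therefore simulate the run from time zero by asking "is $i\in Y_k$?" whenever a job $i\in N_k$ reaches progress $\lambda_k$. Simultaneous questions are asked in index order. Each question, and the run up to it, is determined by the earlier answers. Stop the simulation at the first of these events:

- (a) the $h$-th answer "yes" is received;
- (b) an $(f+1)$-th question is needed;
- (c) epoch $k$ ends.

In case (a), the positions of the positive answers form an $h$-subset of $[f]$. Each such subset determines $h$ jobs that must lie in $Y_k$. By (10), case (a) has probability at most
$$2p^h\binom fh\le2\Bigl(\frac{efp}{h}\Bigr)^h\le2\Bigl(\frac e6\Bigr)^h=o(1).$$

In cases (b) and (c), the stopped run is determined by a subset of $[f]$ of size less than $h$. There are at most $(ef/h)^h\le p^{-h}$ such runs. In each, at most $D/\varepsilon$ indices of epoch $k$ have share at least $\varepsilon/D$. The probability that $\pi_k$ is among these indices for any of the runs is at most
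$$\frac{p^{-h}D}{\varepsilon B}\le\frac{p^hD}{\varepsilon}=o(1).$$

Now remove the conditioning. With high probability, (8) holds, case (a) does not occur, and $\pi_k$ has share below $\varepsilon/D$ when the simulation stops. By (9), only exceptional jobs of $N_k$ have then reached $\lambda_k$, and there are at most $f$ of them. This excludes case (b). The simulation therefore reaches the end of the epoch, and the bound holds there. ∎

#### Step 5: Comparing the costs

*Proof of Theorem 4.2.* We bound the offline cost, the online work and the online switching cost in turn.

**Offline cost.** In every round of epoch $k$, run the configuration $(\pi_k,\sigma)$ in all working slots, dropping each job when it completes. A job of $N_k\cap Y_k$ is selected in $X\sim\mathrm{Bin}(S,1/D)$ rounds and is offered $X\ell_kD/S$ units of work. This amount has mean $\ell_k$ and standard deviation at most $\ell_k\sqrt{D/S}$. The job's expected unfinished work is thus $o(1)$.

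Each round in which the job is selected costs at most $2\beta\ell_kD/(qS)$ in switching. Its expected switching cost is thus at most $2\beta\ell_k/q\le\eta/2$. For large $n$, this proves the bound on $\mathbb E[\mathrm{OPT}]$.

**Online work.** Let $W=\sum_i w_i$ be the algorithm's total work, and let $m_k=\prod_{k'\le k}(1-p_{k'})$ with $m_0=1$. A job lies in $N_k\cap Y_k$ with probability $m_{k-1}p_k$, and it then receives no work after epoch $k$. Apply Lemma A.3 to each $k\le K$. Since $\sum_kf_k=o(n)$ and $c^\circ=\lambda_K$,
$$\frac{\mathbb E[W]}{n}\le\sum_{k=1}^Km_{k-1}p_k\lambda_k+m_K\lambda_K+o(1)=\mu+\delta\sum_{k=1}^Km_{k-1}+o(1).$$
Let $Q=\sum_i(1-\rho(c_i))c_i$. Since $p_k\ell_k=\delta$,
$$\frac{\mathbb E[Q]}{n}=\delta\sum_{k=1}^Km_{k-1}\bigl(1-\rho(\ell_k)\bigr)+m_K\bigl(1-\rho(c^\circ)\bigr)c^\circ .$$

Put $\theta_k=\Theta(\mu+k\delta)$ for $k\le K+1$. By (6) and the convexity of $\Theta$, we have $\delta\rho(\ell_k)\le\theta_{k+1}-\theta_k-p_k\theta_k$. Hence
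$$\delta m_{k-1}\rho(\ell_k)\le m_k\theta_{k+1}-m_{k-1}\theta_k+m_{k-1}p_k(\theta_{k+1}-\theta_k).$$
Summing over $k$ and using $\theta_{k+1}-\theta_k\le\delta$ gives
$$\delta\sum_{k=1}^Km_{k-1}\rho(\ell_k)\le m_K\bigl(\Theta(c^\circ)+\delta\bigr)+(1-m_K)\delta=m_K\Theta(c^\circ)+\delta .$$
Also $m_K\ge\exp(-2\sum_{k\le K}p_k)\ge e^{-2c^\circ/\underline\ell}$. For large $n$, therefore,
$$\frac{\mathbb E[Q-W]}{n}\ge m_K\bigl((1-\rho(c^\circ))c^\circ-\Theta(c^\circ)\bigr)-\mu-\delta-o(1)\ge\frac\nu4. \tag{11}$$

**Online switching.** The work $x_{i,t}$ in working slot $r<q$ is independent of the next key symbol, even given all labels. With probability $1-1/q$, that symbol differs from the corresponding symbol of job $i$'s label, which forces $x_{i,t+1}=0$. After working slot $q$, the idle slot always forces this. Total variation is twice the total decrease, so the expected switching cost is at least $2\beta(1-1/q)\mathbb E[W]$.

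Combining this with (11) and $2\beta W/q\le\zeta n$ gives
$$\mathbb E[\mathrm{ALG}]\ge\mathbb E\Bigl[U\sum_ic_i-\Delta W\Bigr]-\zeta n\ge\mathbb E\Bigl[U\sum_ic_i-\Delta Q\Bigr]+\frac{\Delta\nu n}{4}-\zeta n .$$
The last expression equals $\mathbb E\sum_i(L+2\beta+\Delta\rho(c_i))c_i+\zeta n$. ∎

### A.3 Optimal Ratio, Consistency and Robustness

*Proof of Theorem 4.4.* Consider the constant profile $r$ on $[c_{\min},c_{\max}]$ or on $\{c_{\min},c_{\max}\}$. The integral in (2) is
$$c_{\max}\ln\Bigl(1+\frac{(1-r)c}{r\,c_{\max}}\Bigr).$$
It is concave in $c$ and vanishes at $0$, so (2) is strictest at $c=c_{\min}$. There it reads $(1-r)/r\le\kappa(e^{1/\kappa}-1)$, that is, $r\ge r_\kappa$. If lengths are unbounded, then $G\equiv r$ and (2) reads $r\ge1/2$.

Theorem 4.1 with $r=r_\kappa$ gives the ratio $\alpha(r_\kappa)$. In the throughput problem, the cost of a schedule is $U\sum_ic_i$ minus $\Delta$ times its work. So the same theorem gives $\sum_iw_i\ge(1-r_\kappa)\sum_io_i$.

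For $0<r<r_\kappa$, apply Theorem 4.2 with $\eta<\zeta/\alpha(r)$. It gives $\mathbb E[\mathrm{ALG}]>\alpha(r)\,\mathbb E[\mathrm{OPT}]$. With $\beta=0$, it also shows that the expected online work is at most $(1-r)\mathbb E\sum_ic_i-\zeta n/\Delta$, while the expected offline work is at least $\mathbb E\sum_ic_i-\eta n/\Delta$. Their ratio is below $1-r$. Letting $r$ increase to $r_\kappa$ completes the proof. ∎

*Proof of Theorem 4.5.* By Corollary 4.3, it suffices to evaluate (2).

(i) On the ranges of integration, $G(u)=\min\{a+u/\hat c,\ b+u/c_{\max}\}$. The condition at $\hat c$ is the first inequality. The function $I$ is concave with $I(0)=0$, so $I((1-b)c)/c$ is continuous and nonincreasing in $c$. The conditions at all other lengths are therefore equivalent to the second inequality.

(ii) Here $G(u)=\min\{a+u/\hat c,\ b\}$. The condition at $\hat c$ is $\ln(b/a)+(1-b)/b\le1$, that is, $a\ge be^{1/b-2}$. The other conditions are strictest as $c\to0$, where they become $1-b\le a$. This follows from the first condition, because $be^{1/b-2}\ge b(1/b-1)=1-b$. ∎

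### A.4 Lower Bound for a Single Pool

*Proof of Theorem 4.6.* By Lemma A.1(i), assume that $\mathcal C$ is finite and $\rho<1$. For a small $\gamma>0$, the profile $\rho'=\rho+\gamma$ is still inadmissible, by continuity. Take $\Theta$, $c^\circ$ and $\ell(\cdot)$ from Lemma A.1(ii) for $\rho'$. Choose $K$ so that $\delta=c^\circ/K\le\gamma\underline\ell/2$. In this proof, put $\lambda_k=k\delta$, $\ell_k=\ell(\lambda_k)$ and $\psi_k=1-\Theta'(\lambda_k)$.

**The adversary.** Initially all $n$ jobs are present. A present job is reported complete when its progress reaches $c^\circ$, and it remains present. Phase $k=1,\dots,K$ repeats the following step. Offer a slot in which the present jobs may divide $\ell_k$ units of work. If afterwards some present job has progress below $\lambda_k$, remove one such job and fix its length as $\ell_k$. Otherwise end the phase.

After phase $K$, give the remaining jobs length $c^\circ$ and offer them one slot with $nc^\circ$ units of work. Idle slots pad the horizon to $n+K+1$.

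A job removed in phase $k$ has progress below $\lambda_k\le\min\{\ell_k,c^\circ\}$, so all reports agree with the final lengths. Offline, each removed job can be completed in the slot before its removal, and the others in the last working slot. Thus $\mathrm{OPT}=L\sum_ic_i$.

**The algorithm's work.** Let $d_k$ jobs be removed in phase $k$, and let $n_k$ remain after it. Those that remain have progress at least $k\delta$. Comparing total progress with total supply gives, for every $k$,
$$\delta\sum_{k'\le k}n_{k'}\le\sum_{k'\le k}\ell_{k'}(d_{k'}+1).$$
The numbers $\psi_k\in[0,1]$ are nonincreasing. Summation by parts therefore yields
$$\delta\sum_k\psi_kn_k\le\sum_k\psi_k\ell_kd_k+K\bar\ell .$$
Since $1-\Theta'$ is nonincreasing and at most $1$, we also have $\lambda_k\le\Theta(\lambda_k)+\delta+\delta\sum_{1\le k'<k}\psi_{k'}$. The total work consequently satisfies
$$
\begin{aligned}
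W\le\sum_kd_k\lambda_k+n_K\lambda_K
&\le\sum_kd_k\Theta(\lambda_k)+n_K\Theta(c^\circ)+\delta n+\delta\sum_k\psi_kn_k\\
&\le\sum_kd_k\bigl(\Theta(\lambda_k)+\psi_k\ell_k\bigr)+n_K\Theta(c^\circ)+\delta n+K\bar\ell .
\end{aligned}
$$
By (6), $\Theta(\lambda_k)+\psi_k\ell_k=(1-\rho'(\ell_k))\ell_k$. By the choice of $c^\circ$, $\Theta(c^\circ)<(1-\rho'(c^\circ))c^\circ$. Hence
$$W\le\sum_i\bigl(1-\rho(c_i)\bigr)c_i-\gamma\underline\ell n+\delta n+K\bar\ell<\sum_i\bigl(1-\rho(c_i)\bigr)c_i$$
for large $n$. Since $\mathrm{ALG}-\mathrm{OPT}=\Delta(\sum_ic_i-W)$, the algorithm does not attain $\rho$. ∎
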